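\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\OP}{OP}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\inte}{int}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Bo}{\mathbb{B}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Q}{\mathcal{Q}}

\begin{document}
\title{On the Lipschitz modulus of the solution map of polynomial optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how often the global minimizer of a polynomial of degree $d$ is very sensitive to its coefficients. To this end, we estimate the volume of the set of objectives at which the upper-Lipschitz modulus of the solution map exceeds $t$. In a compact family of regular solvable problems, this volume is $O(t^{-2})$ for every closed constraint set and every $d\geq 2$, and one compact convex set attains this order in all degrees. For every semi-algebraic constraint set, however singular, and every $d\geq 3$, the volume is $O(t^{-5/2})$. When $d\geq 4$, the exponent $5/2$ is exact for each infinite semi-algebraic set that carries a regular solvable problem. Finally, if the objectives may approach the non-regular ones, then the exponent for an unbounded polyhedron is exactly $1/2$.
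\end{abstract}

\section{Introduction}

Let $K\subset\R^n$ be a nonempty closed set and let $d\geq 2$. Each member $f$ of the space $\R_d[x]$ of polynomials of degree at most $d$ defines a problem
$$\OP(K,f):\qquad {\rm minimize}\ \ f(x)\ \ {\rm subject\ to}\ \ x\in K,$$
with solution set $\Sol(K,f)$. Write $K_\infty$ for the asymptotic cone of $K$ and $f_d$ for the part of degree $d$ of $f$. Following Hieu \cite{Hieu}, a problem of degree $d$ is called \emph{regular} if $\Sol(K_\infty,f_d)$ is bounded. It is regular and solvable exactly when $f$ lies in the open convex cone
$$\Oo:=\{f\in\R_d[x]: f_d(v)>0\ \text{ for all } v\in K_\infty\setminus\{0\}\}.$$
This cone is nonempty if $d$ is even, and it is the whole space if $K$ is compact.

For a convex set $K$ given by polynomials, it is shown in \cite{Hieu} that every regular solvable problem has positive constants $\ell,H,\varepsilon$ with
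\begin{equation}\label{holder}
\Sol(K,g)\subset\Sol(K,f)+\ell\|g-f\|^H\Bo\qquad\text{whenever }\|g-f\|<\varepsilon,
\end{equation}
where $\Bo$ is the closed unit ball. The same paper gives conditions under which regularity is generic. It is natural to put the two statements together and to ask about the constants in \eqref{holder} for a typical $f$. Almost every $f\in\Oo$ admits $H=1$. So the question is how the best constant $\ell(f)$ for this exponent is distributed, that is, how fast
$$m_B(t):=\vol\{f\in B:\ell(f)>t\}$$
decays as $t\to+\infty$, for a bounded set $B\subset\Oo$.

Generic uniqueness and smooth dependence of minimizers in semi-algebraic optimization have been established by Bolte, Daniilidis and Lewis \cite{BDL}, by Drusvyatskiy, Ioffe and Lewis \cite{DIL}, and by Lee and Pham \cite{LP16,LP17}. These results give $m_B(t)\to0$ with no rate. Tail estimates for condition numbers, as in Demmel \cite{Demmel} and B\"urgisser, Cucker and Lotz \cite{BCL}, concern the inverse distance to an algebraic set of ill-posed data, which is a different quantity. The best general estimate for $\ell$ known to us comes from the concavity of the optimal value: its gradient has locally bounded variation \cite{AA}, whence $m_B(t)=O(t^{-1})$ for compact $B\subset\Oo$. We improve this to $O(t^{-2})$ for every closed $K$. We also construct a compact convex set for which no further improvement is possible in any degree. The proof of the upper bound moves $f$ along a ray on which the minimizer stays fixed and applies the area formula. This device is familiar from the Steiner formula for closed sets \cite{HLW} and from the work of Bianchini, De Lellis and Robyr \cite{BDR} on Hamilton--Jacobi equations.

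Our main result concerns semi-algebraic sets. In the physics of glasses, an argument of Il'in and Karpov, presented by Gurarie and Chalker \cite[Sect.~IV.B]{GC}, predicts that the second derivative of a smooth random function of one variable at its global minimizer is below $\lambda$ with probability of order $\lambda^{5/2}$. The reason is that global optimality forces the third derivative to be $O(\sqrt\lambda)$. We borrow this idea. It relies on a bound for the fourth derivative, which is lost at the singular points of a constraint set, and our convex example shows that its conclusion can fail under constraints. Nevertheless, we prove that
$$m_B(t)=O(t^{-5/2})$$
for every closed semi-algebraic $K$, every $d\geq3$ and every compact $B\subset\Oo$. No convexity or constraint qualification is needed. If $K$ is infinite, $d\geq4$ and $\Oo\neq\emptyset$, then $t^{5/2}m_B(t)$ has a positive limit for a suitable ball $B$. Thus the exponent does not depend on the dimension, the degree or the singularities of $K$.

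If $K$ is unbounded, then the boundary of $\Oo$ consists of objectives for which the asymptotic problem has an unbounded solution set. We show that their neighborhood produces a much heavier tail. For every unbounded polyhedron with $\Oo\ne\emptyset$, and for $B=\{f\in\Oo:\|f\|\leq1\}$, the exact order of $m_B(t)$ is $t^{-1/2}$.

Section \ref{sec:pre} collects the tools and describes the derivative of the solution map. The two upper bounds are proved in Section \ref{sec:upper}, and their sharpness in Section \ref{sec:sharp}. Section \ref{sec:nonreg} treats objectives close to non-regular ones.

\section{Preliminaries}\label{sec:pre}

The cone $K_\infty$ consists of all limits of $x^k/t_k$ with $x^k\in K$ and $t_k\to+\infty$. We identify a polynomial with its vector of coefficients. This gives $\R_d[x]$ a Euclidean norm and a Lebesgue measure, and $f(x)=\langle f,X(x)\rangle$, where $X(x)$ is the vector of monomials of degree at most $d$. A vector $v\in\R^n$ is identified with the linear polynomial $\langle v,\cdot\rangle$. Linear and multilinear maps carry the operator norm. The letters $c,C$ denote positive constants, which may change from line to line and, unless we say otherwise, depend only on $K,d,B$.

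\begin{remark}\label{rk:bounded}
Let $B\subset\Oo$ be compact and fix $x^0\in K$. The sets $\{x\in K:f(x)\leq f(x^0)\}$, $f\in B$, are uniformly bounded, by the normalization argument used in \cite{Hieu}. Indeed, otherwise there are $f^k\to f$ in $B$ and $x^k\in K$ with $\|x^k\|\to\infty$, $x^k/\|x^k\|\to v$ and $f^k(x^k)\leq f^k(x^0)$. Division by $\|x^k\|^d$ gives $f_d(v)\leq0$, which is impossible. Hence the solution map has nonempty compact values and is locally bounded on $\Oo$. Having a closed graph, it is upper semicontinuous there.
\end{remark}

For $f\in\Oo$, let $V(f)$ be the optimal value and $\sigma(f)$ the lexicographically smallest solution. The function $V$ is finite and concave. If $K$ is semi-algebraic, then so are $V$ and $\sigma$.

\begin{definition}
The \emph{upper-Lipschitz modulus} $\ell(f)\in[0,+\infty]$ at $f\in\Oo$ is the infimum of the numbers $\ell\geq 0$ such that \eqref{holder} holds with $H=1$ for some $\varepsilon>0$.
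\end{definition}

\begin{remark}\label{rk:scale}
One has $\ell(\theta f)=\ell(f)/\theta$ for $\theta>0$. A rigid motion of $\R^n$ induces a linear automorphism of $\R_d[x]$, so it changes norms, volumes and $\ell$ by bounded factors. Therefore, neither a dilation of $B$ nor a rigid motion affects the exponent in a power estimate for $m_B$.
\end{remark}

\begin{lemma}\label{lm:der}
There is a Borel set $\D$ of full measure in $\Oo$ such that each $f\in\D$ has a unique solution and a symmetric positive semidefinite $n\times n$ matrix $A(f)$ with
\begin{equation}\label{der}
\Sol(K,f+h)\subset\sigma(f)-A(f)\nabla h(\sigma(f))+o(\|h\|)\Bo\qquad\text{as }h\to0.
\end{equation}
In particular, $\sigma$ is differentiable at $f$, and
\begin{equation}\label{ellA}
\|A(f)\|\leq\ell(f)\leq C(1+\|\sigma(f)\|)^{d-1}\|A(f)\|.
\end{equation}
If $K$ is semi-algebraic, then $\D$ can be chosen open and semi-algebraic, with $V,\sigma,A$ analytic and semi-algebraic on it.
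\end{lemma}

\begin{proof}
By Alexandrov's theorem in its subdifferential form \cite[Corollary 13.42 and Theorem 13.51]{RW}, at almost every $f$ the function $V$ is differentiable and its superdifferential satisfies
$$\partial V(f+h)\subset\nabla V(f)+Sh+o(\|h\|)\Bo,$$
with $S$ symmetric and negative semidefinite. Let $\D$ be a Borel set of full measure consisting of such points. In the semi-algebraic case, take a dense open semi-algebraic subset of $\Oo$ on which $V$ is analytic.

Let $f\in\D$ and $x=\sigma(f)$. If $y\in\Sol(K,g)$, then $X(y)\in\partial V(g)$, and the coordinates of $y$ occur among those of $X(y)$. So $x$ is the only solution for $f$, we have $\nabla V(f)=X(x)$, and $\Sol(K,f+h)\subset x+Lh+o(\|h\|)\Bo$ for a linear map $L$. Moreover, $Sh=DX(x)Lh$, that is,
$$\langle Sh,k\rangle=\langle\nabla k(x),Lh\rangle\qquad\text{for all }h,k\in\R_d[x].$$
Put $Av:=-Lv$ for $v\in\R^n$. Then $\langle Av,v'\rangle=-\langle Sv,v'\rangle$, so $A$ is symmetric and positive semidefinite. Finally,
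$$\langle v,Lh\rangle=\langle Sh,v\rangle=\langle Sv,h\rangle=-\langle\nabla h(x),Av\rangle$$
for all $v$. This gives \eqref{der}. Since $\ell(f)=\|L\|$, we get \eqref{ellA}.
\end{proof}

If $\sigma(f)\in\inte K$, then $A(f)$ is the inverse of the Hessian of $f$ at $\sigma(f)$. When $K$ is semi-algebraic, $\D$ always denotes the open set of the lemma.

We use freely the Tarski--Seidenberg theorem, analytic stratification, the uniform bound on the number of connected components in a semi-algebraic family, and the Puiseux expansion of a semi-algebraic function of one variable \cite{BCR}. Three further known facts are needed.

\begin{description}
\item[\rm(F1)] If a map $T$ from an open subset of $\R^m$ to $\R^m$ is injective on a Borel set $E$ and differentiable at each point of $E$, then $\vol T(E)=\int_E|\det DT|$ \cite[3.1.8 and 3.2.5]{Federer}.
\item[\rm(F2)] If $\{Z_\tau\}$ is a semi-algebraic family of nowhere dense subsets of a fixed ball, then $\vol(Z_\tau+\delta\Bo)\leq C\delta$ for $0<\delta\leq1$, with $C$ depending only on the family. This follows from \cite{Wongkew}, because the $Z_\tau$ lie in zero sets of nonzero polynomials of bounded degree.
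\item[\rm(F3)] The volume of a bounded semi-algebraic family of sets with parameter $t\in\R$ is a polynomial in finitely many globally subanalytic functions of $t$ and their logarithms \cite{CLR}. Hence, as $t\to+\infty$, it is either eventually zero or asymptotic to $ct^\alpha(\log t)^k$ for some $c>0$, $\alpha\in\mathbb{Q}$ and integer $k\geq0$.
\end{description}

\begin{example}\label{ex:quad}
Let $K=[0,1]$ and $d=2$. If $f=a_2x^2+a_1x+a_0$ and $0<-a_1<2a_2$, then $\sigma(f)=-a_1/(2a_2)$ and $\ell(f)\geq1/(2a_2)$. So, for the unit ball $B$, one has $m_B(t)\geq ct^{-2}$ for large $t$.
\end{example}

\section{Two upper bounds for the modulus}\label{sec:upper}

In this section, $B\subset\Oo$ is compact. For $\lambda>0$, put
$$E_\lambda:=\{f\in B\cap\D:\|A(f)\|>1/\lambda\}.$$
By Remark \ref{rk:bounded} and \eqref{ellA}, $m_B(t)\leq\vol E_{C/t}$. It is therefore enough to estimate $\vol E_\lambda$ for small $\lambda$.

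\subsection{A bound for closed constraint sets}

Choose compact semi-algebraic sets $B_1,B_2\subset\Oo$ with $B\subset\inte B_1$ and $B_1\subset\inte B_2$. Let $R_0$ bound the norms of all solutions for objectives in $B_2$. Let $\Q$ be the set of polynomials
$$q(u)=\frac a2\|u\|^2+q_3(u),\qquad \eta\leq a\leq2\eta,$$
where $q_3=0$ if $d=2$, and $q_3$ is any cubic form of norm at most $\eta'$ if $d\geq3$. We fix $\eta>0$, and then $\eta'>0$, so small that every $q\in\Q$ satisfies $q(u)\geq\frac\eta4\|u\|^2$ for $\|u\|\leq2R_0$, and that the map
$$T_qf:=f+q(\,\cdot-\sigma(f))$$
sends $B_1$ into $\inte B_2$.

\begin{lemma}\label{lm:T}
For every $q\in\Q$ and $\lambda>0$, the following statements hold:
\begin{description}
\item[\rm(a)] $\sigma(T_qf)=\sigma(f)$ for all $f\in B_1$;
\item[\rm(b)] $\vol E_\lambda\leq(\lambda/\eta)\vol T_q(E_\lambda)$;
\item[\rm(c)] if $g\in T_q(E_\lambda)\cap\D$, then $A(g)\neq0$ and
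\begin{equation}\label{cond2}
0<\|A(g)\|^{-1}-a<\lambda.
\end{equation}
\end{description}
\end{lemma}

\begin{proof}
(a) Let $x=\sigma(f)$, $g=T_qf$ and $y\in\Sol(K,g)$. As $\|y-x\|\leq2R_0$, we have
$$f(x)=g(x)\geq g(y)\geq f(x)+\frac\eta4\|y-x\|^2.$$
Hence $y=x$.

(b) By (a), $f=g-q(\cdot-\sigma(g))$, so $T_q$ is injective on $B_1$. Let $f\in B\cap\D$, $A=A(f)$ and $Lh=-A\nabla h(x)$. The map $T_q$ is differentiable at $f$, with derivative $I+JL$, where
$$J:\R^n\to\R_d[x],\qquad Jv:=-\langle\nabla q(\,\cdot-x),v\rangle.$$
The gradient of the polynomial $Jv$ at $x$ is $-av$. Thus $LJ=aA$, and
$$\det DT_q(f)=\det(I+JL)=\det(I+LJ)=\det(I+aA)\geq\eta\|A\|.$$
Now apply (F1).

(c) Let $g=T_qf$ with $f\in E_\lambda$. We differentiate the identity $\sigma\circ T_q=\sigma$ at $f$ in the direction of a linear polynomial $v$. The polynomial $DT_q(f)v=v-JAv$ has gradient $(I+aA)v$ at $x$. By \eqref{der}, $A(g)(I+aA)=A$. It follows that $\|A(g)\|=\|A\|/(1+a\|A\|)$, and so $\|A(g)\|^{-1}-a=\|A\|^{-1}\in(0,\lambda)$.
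\end{proof}

\begin{theorem}\label{thm:closed}
For every nonempty closed $K$, every $d\geq2$ and every compact $B\subset\Oo$, there is $C>0$ such that $m_B(t)\leq Ct^{-2}$ for all $t>0$.
\end{theorem}

\begin{proof}
Take $q_3=0$. By Lemma \ref{lm:T}, for each $a\in[\eta,2\eta]$,
$$\vol E_\lambda\leq\frac\lambda\eta\vol\{g\in B_2\cap\D:\ A(g)\neq0\text{ and \eqref{cond2} holds}\}.$$
For a fixed $g$, condition \eqref{cond2} confines $a$ to an interval of length $\lambda$. Integrating in $a$ and using Fubini's theorem, we obtain $\vol E_\lambda\leq\lambda^2\eta^{-2}\vol B_2$.
\end{proof}

\subsection{A bound for semi-algebraic constraint sets}

We shall gain a factor $\sqrt\lambda$ by integrating over $q_3$ as well. This requires two derivatives of $A$, which may be unbounded even where $A$ is bounded. The next two lemmas control them on average. In these lemmas, the constants depend on the given set and function.

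\begin{lemma}\label{lm:int}
Let $U\subset\R^m$ be bounded, open and semi-algebraic, and let $\varphi:U\to\R$ be a bounded semi-algebraic function of class $C^2$. Then $\|\nabla\varphi\|$ and $\|\nabla^2\varphi\|^{1/2}$ are integrable on $U$.
\end{lemma}

\begin{proof}
Fix a unit vector $e$. For $z\in e^\perp$, let $\psi(s):=\varphi(z+se)$ on $U_z:=\{s:z+se\in U\}$. Both norms in the statement are controlled by the derivatives along finitely many directions $e$. By Fubini's theorem, it suffices to bound $\int|\psi'|$ and $\int|\psi''|^{1/2}$ uniformly in $z$.

Put $\omega:=1+|\psi'|$ and $d\nu:=\omega\,ds$. Up to finitely many points, $U_z$ is a union of a uniformly bounded number of intervals on which $\psi$ is monotone. Hence $\nu(U_z)\leq C$, which settles the first integral.

For $\tau>0$, the open set
$$Y_{z,\tau}:=\{s\in U_z:\ |\psi''(s)|>\tau\omega(s)^2,\ \psi'(s)\neq0\}$$
also consists of a uniformly bounded number of intervals. To each segment $[s_0,s_1]\subset Y_{z,\tau}$ we attach the numbers
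$$P:=\tau\nu([s_0,s_1])=\tau\big(s_1-s_0+|\psi(s_1)-\psi(s_0)|\big),\qquad
Q:=\max\Big\{\frac{\omega(s_1)}{\omega(s_0)},\frac{\omega(s_0)}{\omega(s_1)}\Big\}.$$
On this segment, $\omega$ is monotone and $|\omega'|/\omega>\tau\omega$. Thus $Q\geq\exp P$. The set of all pairs $(P,Q)$ obtained from all $z,\tau,s_0,s_1$ is semi-algebraic. If $P$ were unbounded on it, then the infimum of $Q$ for given $P$ would be a semi-algebraic function on a half-line with at least exponential growth, which is impossible. So $P$ is bounded, and $\nu(Y_{z,\tau})\leq C/\tau$ for all $z$ and $\tau$.

There are only finitely many $s$ with $\psi'(s)=0\neq\psi''(s)$. Consequently,
$$\int_{U_z}|\psi''|^{1/2}ds=\int_{U_z}\Big(\frac{|\psi''|}{\omega^2}\Big)^{1/2}d\nu
=\int_0^\infty\nu(Y_{z,\theta^2})\,d\theta\leq C\int_0^\infty\min\{1,\theta^{-2}\}\,d\theta,$$
and the last integral is finite.
\end{proof}

\begin{lemma}\label{lm:radius}
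Let $U$ be as above, and let $N:U\to[1,+\infty)$ be continuous, semi-algebraic and integrable. There are Borel functions $M\geq1$ and $r>0$ on $U$ such that $M$ and $r^{-1/2}$ are integrable and, for every $g\in U$, the open ball with center $g$ and radius $r(g)$ lies in $\{g'\in U:N(g')\leq M(g)\}$.
\end{lemma}

\begin{proof}
Let $U_k:=\{g\in U:N(g)<2^k\}$. The sets $G_k:=U_k\setminus U_{k-1}$, $k\geq1$, partition $U$. On $G_k$, put $M:=2^k$ and let $r$ be the distance to the complement of $U_k$. Then $M\leq2N$, and $\vol G_k\leq C2^{-k}$ by Markov's inequality.

The boundaries of the open sets $U_k$ belong to one semi-algebraic family of nowhere dense sets. By (F2), $\vol\{g\in G_k:r(g)<\delta\}\leq C\delta$ for all $k$ and $\delta>0$. Therefore,
$$\int_{G_k}r^{-1/2}\leq C\int_0^\infty\min\{2^{-k},\theta^{-2}\}\,d\theta=2C\,2^{-k/2}.$$
These bounds have a finite sum.
\end{proof}

\begin{theorem}\label{thm:sa}
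Assume that $K$ is closed and semi-algebraic and that $d\geq3$. For every compact $B\subset\Oo$, there is $C>0$ such that $m_B(t)\leq Ct^{-5/2}$ for all $t>0$.
\end{theorem}

\begin{proof}
The entries of $A$ are bounded on the bounded open semi-algebraic set
$$U:=\{g\in\D\cap\inte B_2:\|A(g)\|<1/\eta\}.$$
By Lemma \ref{lm:int}, the function $N:=1+\|DA\|+\|D^2A\|^{1/2}$ is integrable on $U$. Let $M$ and $r$ be given by Lemma \ref{lm:radius}.

We first attach a feasible curve to each $g\in U$. Write $x=\sigma(g)$, $\mu=\|A(g)\|$, $M=M(g)$ and $r=r(g)$. Choose a unit vector $w$, depending semi-algebraically on $g$, with $A(g)w=\mu w$. For $|s|<r$, put
$$u(s):=\sigma(g-sw)-x,\qquad W(s):=\int_0^s\langle w,u(\tau)\rangle\,d\tau.$$
Then $x+u(s)\in K$. By \eqref{der}, $u'(s)=A(g-sw)w$. Hence
$$u(0)=0,\quad u'(0)=\mu w,\quad\|u'\|\leq1/\eta,\quad\|u''\|\leq M,\quad\|u'''\|\leq M^2.$$
Let $\beta:=\frac16\langle w,u''(0)\rangle$, a Borel function of $g$ alone. The vectors $u(s)$ and $\mu sw$ have norm at most $|s|/\eta$ and differ by at most $Ms^2/2$. Together with Taylor's formula for $W$, this gives, for all $q\in\Q$,
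\begin{equation}\label{taylor}
\Big|W(s)-\frac\mu2s^2-\beta s^3\Big|\leq M^2s^4,\qquad
\big|q_3(u(s))-\mu^3q_3(w)s^3\big|\leq CMs^4.
\end{equation}
Since $\nabla V=X\circ\sigma$ on $\D$, the derivative of $s\mapsto V(g-sw)$ is $-\langle w,x+u(s)\rangle$. So $V(g-sw)=g(x)-s\langle w,x\rangle-W(s)$. On the other hand, $V(g-sw)=g(x+u(s))-s\langle w,x+u(s)\rangle$. Comparing the two expressions, we get
\begin{equation}\label{env}
g(x+u(s))-g(x)=s\langle w,u(s)\rangle-W(s).
\end{equation}

Now let $0<\lambda\leq\eta$ and $q\in\Q$, and suppose that $g=T_qf\in\D$ with $f\in E_\lambda$. By \eqref{cond2}, we have $1/(3\eta)<\mu<1/\eta$, so that $g\in U$, and
$$\frac1a-\mu=\frac\mu a\Big(\frac1\mu-a\Big)\leq\frac\lambda{\eta^2}.$$
By Lemma \ref{lm:T}(a), the point $x$ minimizes $f=g-q(\cdot-x)$ on $K$. We test this along the curve. Using \eqref{env}, the inequality $s\langle w,u\rangle-\frac a2\|u\|^2\leq s^2/(2a)$ and \eqref{taylor}, we obtain
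\begin{align*}
0\leq f(x+u(s))-f(x)&=s\langle w,u(s)\rangle-\frac a2\|u(s)\|^2-W(s)-q_3(u(s))\\
&\leq\frac\lambda{2\eta^2}s^2-\big(\beta+\mu^3q_3(w)\big)s^3+CM^2s^4.
\end{align*}
Taking $s=\pm\min\{\sqrt\lambda/M,\,r/2\}$, we conclude that
\begin{equation}\label{cond3}
|\beta+\mu^3q_3(w)|\leq C\big(M\sqrt\lambda+\lambda/r\big).
\end{equation}

Let $\Gamma$ be the Borel set of all $(q,g)\in\Q\times U$ that satisfy \eqref{cond2} and \eqref{cond3}. We have shown that $T_q(E_\lambda)\cap\D\subset\{g:(q,g)\in\Gamma\}$. Fix $g$ such that some $(q,g)$ lies in $\Gamma$. Condition \eqref{cond2} confines $a$ to an interval of length $\lambda$. The linear functional $q_3\mapsto\mu^3q_3(w)$ has norm at least $(3\eta)^{-3}n^{-3/2}$. So \eqref{cond3} confines $q_3$ to a slab, whose intersection with the ball $\|q_3\|\leq\eta'$ has measure at most
$$C\min\{1,M\sqrt\lambda+\lambda/r\}\leq C\sqrt\lambda\,\big(M+r^{-1/2}\big).$$
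We integrate the inequality of Lemma \ref{lm:T}(b) over $\Q$ with respect to $da\,dq_3$. By Fubini's theorem,
$$\vol E_\lambda\leq C\lambda\vol\Gamma\leq C\lambda^{5/2}\int_U\big(M+r^{-1/2}\big).$$
The last integral is finite, and the theorem follows.
\end{proof}

Example \ref{ex:quad} shows that the assumption $d\geq3$ is needed. We can also control the radius $\varepsilon$ in \eqref{holder}.

\begin{corollary}
Under the assumptions of Theorem \ref{thm:sa}, there is $C>0$ with the following property. For all $t,\varepsilon>0$ and all $f\in B$ outside a set of volume at most $C(t^{-5/2}+\varepsilon)$, the solution map is single-valued and $t$-Lipschitz on $\{g:\|g-f\|<\varepsilon\}$.
\end{corollary}

\begin{proof}
The sets $G_t:=\{f\in\D\cap\inte B_1:\ell(f)<t\}$ are open and form a semi-algebraic family. The conclusion holds for $f$ if the ball in question lies in $G_t$. Otherwise, either $f\in B\setminus G_t$, or $f$ is within distance $\varepsilon$ of the boundary of $G_t$. Apply Theorem \ref{thm:sa} to the first case and (F2) to the second.
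\end{proof}

\section{Sharpness of the two exponents}\label{sec:sharp}

\subsection{Infinite semi-algebraic sets}

For the lower bound it is enough to work near one smooth point of $K$. There we reduce the problem to one variable and follow the computation in \cite[Sect.~IV.B]{GC}.

\begin{theorem}\label{thm:lower}
Assume that $K$ is an infinite closed semi-algebraic set, $d\geq4$ and $\Oo\neq\emptyset$. There is $f^0\in\Oo$ such that, for every compact semi-algebraic neighborhood $B\subset\Oo$ of $f^0$, the limit
$$\lim_{t\to+\infty}t^{5/2}m_B(t)$$
exists and is positive and finite. If $K$ is compact, the same is true for the unit ball $B$ of $\R_d[x]$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:sa} and (F3), it suffices to show that $m_B(t)\geq ct^{-5/2}$ for large $t$. The last assertion then follows by dilation.

Near some of its points, $K$ is an analytic manifold of dimension $k\geq1$. By Remark \ref{rk:scale}, we may assume that, near the origin, $K$ consists of the points $(s,v,\phi(s,v))$ with $(s,v)\in\R\times\R^{k-1}$, where $\phi$ is analytic, $\phi(0)=0$ and $D\phi(0)=0$. Choose a form $h\in\Oo$ of degree $d$. It is non-negative on the part of $K$ outside some ball. Inside that ball, $\theta|h(x)|\leq\frac12\|x\|^4$ for a small $\theta>0$. Hence
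$$f^0:=x_2^2+\dots+x_n^2+\|x\|^4+\theta h$$
belongs to $\Oo$ and is at least $\frac12\|x\|^4$ on $K$. In particular, $\Sol(K,f^0)=\{0\}$.

Put $F(f,s,v):=f(s,v,\phi(s,v))$. Then $F(f^0,s,v)=\|v\|^2+O(\|(s,v)\|^4)$, so $F$ is strongly convex in $v$ near $(f^0,0,0)$. By the implicit function theorem, there are $v_0,s_0>0$ and an open ball $B_0\subset B$ centered at $f^0$ such that, for $f\in B_0$ and $|s|\leq s_0$, the minimum
$$G(f,s):=\min_{\|v\|\leq v_0}F(f,s,v)$$
is attained at a unique point and is analytic in $(f,s)$. If $k=1$, then $G=F$. Since $s^4/2\leq G(f^0,s)\leq F(f^0,s,0)=O(s^4)$, the first three $s$-derivatives of $G$ vanish at $(f^0,0)$ and the fourth is positive. Shrinking $s_0$ and $B_0$, we may assume that $\partial_s^4G\geq\gamma>0$. Shrinking $B_0$ again, we may assume by upper semicontinuity that all solutions for $f\in B_0$ lie in the patch $|s|<s_0$, $\|v\|<v_0$.

Suppose that $f\in B_0$, $|s|<s_0$, and
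\begin{equation}\label{jet}
\partial_sG(f,s)=0,\qquad\partial_s^2G(f,s)=\lambda,\qquad\partial_s^3G(f,s)=\beta,
\end{equation}
where $\beta^2<3\gamma\lambda$. For $\tau\neq0$ with $|s+\tau|\leq s_0$, we have
$$G(f,s+\tau)-G(f,s)\geq\tau^2\Big(\frac\lambda2+\frac{\beta\tau}6+\frac{\gamma\tau^2}{24}\Big)>0.$$
So $\OP(K,f)$ has a unique solution, and its first coordinate is $s$. Adding $bx_1$ to $f$ adds $bs$ to $G$. By upper semicontinuity and the implicit function theorem, this moves the first coordinate to $s-b/\lambda+o(b)$. Thus $\ell(f)\geq1/\lambda$.

It remains to measure the set of such $f$. Write $f=\bar f+b_1x_1+b_2x_1^2+b_3x_1^3$, where $\bar f$, like $f^0$, contains none of these three monomials. Then
$$G(f,s)=G(\bar f,s)+b_1s+b_2s^2+b_3s^3.$$
Given $(\bar f,s,\lambda,\beta)$, the equations \eqref{jet} form a triangular linear system for $b=(b_1,b_2,b_3)$ with determinant $12$. Its solution tends to $0$ as $(\bar f,s,\lambda,\beta)\to(f^0,0,0,0)$. The Jacobian of $(\partial_sG,\partial_s^2G-\lambda,\partial_s^3G-\beta)$ with respect to $(s,\lambda,\beta)$ equals $\lambda$ at a solution. So, for fixed $\bar f$, the map $(s,\lambda,\beta)\mapsto b$ has Jacobian of absolute value $|\lambda|/12$. It is injective on small triples with $\beta^2<3\gamma\lambda$, since $f$ determines $s$, and then $\lambda$ and $\beta$. Let $\bar f$ and $s$ range over fixed small neighborhoods of $f^0$ and $0$. For large $t$, we get
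$$m_B(t)\geq c\int_0^{1/t}\frac\lambda{12}\cdot2\sqrt{3\gamma\lambda}\,d\lambda\geq ct^{-5/2}.\qedhere$$
\end{proof}

\begin{remark}
Under the assumptions of Theorem \ref{thm:lower}, and for $p>0$, the function $\ell^p$ is locally integrable on $\Oo$ if and only if $p<5/2$. Theorem \ref{thm:sa} is also sharp for $d=3$: the proof above applies to the circle $x_1^2+(x_2-1)^2=1$ with $f^0=x_2^2$, for which $G(f^0,s)=s^4/4+O(s^6)$.
\end{remark}

\subsection{A compact convex set}

Convexity cannot replace semi-algebraicity in Theorem \ref{thm:sa}, however large the degree is.

\begin{theorem}\label{thm:convex}
For every $n\geq2$, there is a compact convex set $K\subset\R^n$ with the following property. For every $d\geq2$ and every compact neighborhood $B$ of the polynomial $x_2$ in $\R_d[x]$, one has $ct^{-2}\leq m_B(t)\leq Ct^{-2}$ for large $t$.
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{thm:closed}. For $0\leq s\leq1$, let
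$$\phi(s):=\sum_{k\geq0}4^{-k}\sum_{j=1}^{2^k}\max\{0,s-j2^{-k}\},$$
and put $K:=\{(y,z,0,\dots,0):0\leq y\leq1,\ \phi(y)\leq z\leq2\}$. We omit the zero coordinates below. The function $\phi$ is convex. Its right derivative $p$ is an increasing pure jump function with $0\leq p\leq2$ and $p(0+)=0$. Hence $p'=0$ on a Borel set $Z$ of full measure in $(0,1)$.

Let $s\in Z$ and $y\in[0,1]\setminus\{s\}$, and choose $k$ with $|y-s|/4\leq2^{-k}<|y-s|/2$. Some point $j2^{-k}$ lies strictly between $s$ and $(s+y)/2$, and $p$ jumps there by at least $4^{-k}$. It follows that
\begin{equation}\label{cubic}
\phi(y)-\phi(s)-p(s)(y-s)\geq|y-s|^3/32.
\end{equation}

Let $\psi_s(\tau):=f(s+\tau,\phi(s)+p(s)\tau)$ be the restriction of $f$ to the tangent line at $s$. Choose an open ball $B_0\subset B$ centered at $x_2$, so small that every $f\in B_0$ satisfies $\partial_2f\geq1/2$ on $[0,1]\times[-2,2]$ and $|\psi_s'''(\tau)|\leq6/64$ for $s\in(0,1)$, $|\tau|\leq1$. Suppose that $f\in B_0$, $s\in Z$, and
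\begin{equation}\label{jet2}
\psi_s'(0)=0,\qquad\psi_s''(0)=\lambda>0.
\end{equation}
For $(y,z)\in K$ and $\tau=y-s$, inequality \eqref{cubic} and Taylor's formula give
$$f(y,z)\geq\psi_s(\tau)+\frac{|\tau|^3}{64}+\frac{z-\phi(y)}2\geq\psi_s(0)+\frac{\lambda\tau^2}2+\frac{z-\phi(y)}2.$$
So $(s,\phi(s))$ is the unique solution of $\OP(K,f)$.

As $p'(s)=0$, the function $\Theta(s'):=\psi_{s'}'(0)=(\partial_1f+p(s')\partial_2f)(s',\phi(s'))$ has derivative $\lambda$ at $s$. For $s'\in Z$ near $s$, the polynomial $f-\Theta(s')x_1$ lies in $B_0$ and satisfies \eqref{jet2} at $s'$, with a positive number close to $\lambda$ in place of $\lambda$. Its solution is therefore $(s',\phi(s'))$. Letting $s'\to s$, we find $\ell(f)\geq1/\lambda$.

Write $f=\bar f+b_1x_1+b_2x_1^2$, where $\bar f$ contains neither monomial. Given $(\bar f,s,\lambda)$, the equations \eqref{jet2} form a triangular linear system for $(b_1,b_2)$ with determinant $2$. Its solution tends to $0$ as $(\bar f,s,\lambda)\to(x_2,0,0)$, because $p(0+)=0$. For fixed $\bar f$, the map $(s,\lambda)\mapsto(b_1,b_2)$ is differentiable whenever $s\in Z$. Since $\Theta'(s)=\lambda$, its Jacobian there has absolute value $\lambda/2$. It is injective on small pairs with $s\in Z$ and $\lambda>0$, since $f$ determines $s$. By (F1) and Fubini's theorem, for large $t$,
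$$m_B(t)\geq c\int_0^{1/t}\frac\lambda2\,d\lambda\geq ct^{-2}.\qedhere$$
\end{proof}

Thus, for $d\geq3$ and $f$ uniformly distributed in the unit ball, $\ell(f)$ has finite variance for every compact semi-algebraic $K$, and infinite variance for some compact convex $K$.

\section{The modulus near non-regular problems}\label{sec:nonreg}

In this section, $K$ is unbounded, $\Oo\neq\emptyset$, and $B:=\{f\in\Oo:\|f\|\leq1\}$. Put
$$\delta(f):=\min\{f_d(v):v\in K_\infty,\ \|v\|=1\},$$
so that $\Oo=\{\delta>0\}$. Fix a form $h\in\Oo$ of degree $d$ with $\|h\|=1$. Then
\begin{equation}\label{margin}
\delta(f+sh)\geq\delta(f)+s\delta(h)\qquad\text{for all }f\in\R_d[x],\ s\geq0.
\end{equation}

\begin{lemma}\label{lm:var}
Let $B^R:=\{f\in B\cap\D:1+\|\sigma(f)\|<R\}$. Then $\int_{B^R}\ell\leq CR$ for all $R\geq1$.
\end{lemma}

\begin{proof}
Let $k$ be a monomial of degree at most $d$. On the part of a line $f+\R k$ that lies in $\Oo$, the function $s\mapsto k(\sigma(f+sk))$ is non-increasing, being a supergradient of the concave function $s\mapsto V(f+sk)$. At points of $\D$, its derivative is $-\langle A\nabla k(\sigma),\nabla k(\sigma)\rangle$. At points of $B^R$, its value lies in $[-R^d,R^d]$. By Fubini's theorem,
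$$\int_{B^R}\langle A\nabla k(\sigma),\nabla k(\sigma)\rangle\leq CR^d.$$
The gradients of the monomials of degree $d$ span $\R^n$ at every $x\neq0$ \cite[Lemma 5.1]{Hieu}. Using homogeneity, and the linear monomials for small $x$, we see that $\sum_k\langle w,\nabla k(x)\rangle^2\geq c(1+\|x\|)^{2d-2}$ for every unit vector $w$. We apply this to an eigenvector of $A$ for the eigenvalue $\|A\|$, and obtain
$$\int_{B^R}(1+\|\sigma\|)^{2d-2}\|A\|\leq CR^d.$$
By \eqref{ellA}, the integral of $\ell$ over $B^R\setminus B^{R/2}$ is at most $CR$. Summing over $R,R/2,R/4,\dots$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:global}
For all large $t$, the following statements hold:
\begin{description}
\item[\rm(a)] if $K\subset K_\infty+R_1\Bo$ for some $R_1>0$, then $m_B(t)\leq Ct^{-1/2}$;
\item[\rm(b)] if $K$ is convex and semi-algebraic, then $m_B(t)\geq ct^{-1/2}$.
\end{description}
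In particular, $m_B(t)$ has the exact order $t^{-1/2}$ when $K$ is a polyhedron.
\end{theorem}

\begin{proof}
(a) For $f\in B$ and $x\in K$ with $\|x\|\geq1$, comparison with a nearest point of $K_\infty$ gives $f(x)\geq\delta(f)\|x\|^d-C\|x\|^{d-1}$. Also, $V\leq C$ on $B$. So, for $R\geq2$, every $f\in(B\cap\D)\setminus B^R$ satisfies $0<\delta(f)\leq C/R$. By \eqref{margin}, such points occupy a set of length at most $C/R$ on each line parallel to $h$. Hence $\vol(B\setminus B^R)\leq C/R$. Lemma \ref{lm:var} and Markov's inequality yield $m_B(t)\leq C/R+CR/t$. Take $R=\sqrt t$.

(b) By Remark \ref{rk:scale}, we may assume that $0\in K$, so that $K_\infty\subset K$. By \eqref{margin}, each line parallel to $h$ contains exactly one $f$ with $\delta(f)=0$, and then $f+sh\in\Oo$ for $s>0$. Let $\Sigma$ be the semi-algebraic set of all $f$ such that $\|f\|<1/2$, $\delta(f)=0$, and
$$f_d(v)=0>f_{d-1}(v)\qquad\text{for some }v\in K_\infty,$$
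where $f_{d-1}$ is the part of degree $d-1$. The orthogonal projection of $\Sigma$ has positive measure in $h^\perp$. Indeed, every small form of degree $d$ in $h^\perp$ is the projection of a small form with $\delta=0$. The latter vanishes at some nonzero $v\in K_\infty$, and the terms of lower degree can then be chosen freely in a half-ball.

Fix $f\in\Sigma$; the constants in this paragraph may depend on $f$. Evaluating $f+sh$ at $(\kappa/s)v$ for a small fixed $\kappa>0$, we get
\begin{equation}\label{blow}
V(f+sh)\leq-cs^{1-d}\qquad\text{for small }s>0.
\end{equation}
So the semi-algebraic curve $y(s):=\sigma(f+sh)$ is unbounded as $s\to0$. It has a Puiseux expansion $y(s)=s^{-\alpha}(y^0+o(1))$ with $y^0\neq0$ and $\alpha>0$. For small $s$,
$$\frac d{ds}V(f+sh)=h(y(s))=O(s^{-\alpha d}).$$
If $\alpha<1$, integration gives $V(f+sh)=o(s^{1-d})$, contrary to \eqref{blow}. Hence $\alpha\geq1$, and $\|y'(s)\|\geq cs^{-\alpha-1}\geq cs^{-2}$ for small $s$. Whenever $f+sh\in\D$, we have $\ell(f+sh)\geq\|y'(s)\|$.

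On almost every line parallel to $h$, almost every point of $\Oo$ lies in $\D$. Thus, for a set of lines of positive measure,
$$\liminf_{t\to+\infty}\ t^{1/2}\vol\{s\in(0,1/2):\ell(f+sh)>t\}>0.$$
Fubini's theorem and Fatou's lemma now give (b).

A polyhedron is the sum of a polytope and its asymptotic cone, so it satisfies both assumptions.
\end{proof}

The assumption in (a) cannot be omitted, even for convex semi-algebraic sets.

\begin{example}
Let $K=\{x\in\R^2:x_2\geq x_1^2\}$ and $h=x_2^d$. Here $\delta(f)$ is the coefficient of $x_2^d$. Suppose that it is zero and that the coefficient $b$ of $x_1x_2^{d-1}$ is not. Then, as $|\tau|\to\infty$,
$$(f+sh)(\tau,\tau^2)=s\tau^{2d}+b\tau^{2d-1}+O(\tau^{2d-2}).$$
The choice $\tau=-b/(2s)$ gives $V(f+sh)\leq-cs^{1-2d}$. The proof of (b) now yields $\alpha\geq2$, and so $m_B(t)\geq ct^{-1/3}$ for large $t$.
\end{example}

\section*{Perspectives}

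Two cases are not settled here. For $d=3$, the exponent $5/2$ is the best one valid for all semi-algebraic sets, but we have not found the exponent of each individual set. For an unbounded semi-algebraic set that does not stay within a bounded distance of its asymptotic cone, the last example shows that the exponent near non-regular problems can be smaller than $1/2$. It would be interesting to express it through the geometry of $K$ at infinity.

\end{document}
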